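\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\obj}{\mathcal L}
\newcommand{\W}{\mathcal W^*}
\newcommand{\gen}{\mathfrak L}
\newcommand{\D}{\mathbf D}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Characterization of Diffusive Exploration for the Langevin Dynamics under Polyak--{\L}ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
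\maketitle

\begin{abstract}
Under a global Polyak--{\L}ojasiewicz (PL) condition, the Langevin dynamics approaches the minimizers of the energy exponentially fast. We study what it does afterwards, at fixed temperature, when the Gibbs density is not integrable. For a smooth PL energy with Lipschitz gradient, the minimizers form a manifold of some dimension $k$. We prove that the law of the process spreads over this manifold at diffusive speed, and in proportion to the Gibbs measure, \emph{if and only if} balls of radius $r$ have Gibbs mass $\mathcal O(r^k)$. In that case the law satisfies two-sided Gaussian bounds with prefactor $t^{-k/2}$, forgets its initial condition at a polynomial rate, and converges to the Gibbs measure after conditioning on a compact set. It also obeys a central limit theorem at most locations and scales, with no assumption of periodicity or stationarity. The growth condition holds whenever the energy is semialgebraic, but it does not follow from the PL condition. We construct an energy on $\mathbb R^3$, with condition number arbitrarily close to one, whose dynamics remembers its starting point forever.
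\end{abstract}

\section{Introduction}

Gradient descent with injected Gaussian noise,
\[
w^{(j+1)}=w^{(j)}-\eta\nabla\obj(w^{(j)})+\sqrt{2\eta\sigma}\,\xi^{(j)},\qquad \xi^{(j)}\sim\mathcal N(0,I_d),
\]
keeps moving after it has minimized the loss $\obj$. For small step sizes its motion is modeled by the Langevin dynamics
\begin{equation}\label{eq:langevin}
dw_t=-\nabla\obj(w_t)\,dt+\sqrt{2\sigma}\,dB_t .
\end{equation}
We normalize $\min\obj=0$ and write $\W$ for the set of minimizers. The law of $w_t$ is $\rho_t$, or $\rho_t^x$ if $w_0=x$, and $\pi=e^{-\obj/\sigma}$ is the Gibbs density. Densities are identified with measures. In overparameterized problems $\W$ is typically unbounded and $\pi$ has infinite mass. There is then no equilibrium, and the basic question is how $\rho_t$ is distributed along $\W$ when $t$ is large.

\subsection{The quadratic regime}

For a linear least-squares loss, $\W$ is an affine space of some dimension $k$. The process is a Brownian motion along $\W$ and an independent Ornstein--Uhlenbeck process across it. For $x,w$ near $\W$ and $t\ge1$, its density is comparable to
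\begin{equation}\label{eq:model}
\sigma^{-d/2}\,t^{-k/2}\exp\Big(-\frac{\obj(w)}{\sigma}-\frac{|w-x|^2}{4\sigma t}\Big).
\end{equation}
Thus the minimizers within distance $\sqrt{\sigma t}$ of the starting point are sampled with comparable weights. The Gibbs measure describes the local shape of the law, and the starting point is eventually forgotten.

\subsection{The PL regime}

A standard model for nonlinear overparameterized losses is the PL inequality $|\nabla\obj|^2\ge\ell_1\obj$, see \cite{KNS,LZB}. Fornasier, Sun and Ward \cite{FSW} studied \eqref{eq:langevin} under this condition without assuming $\pi$ integrable. They showed that $\E\obj(w_t)$ falls to the noise level exponentially fast. For the phase that follows, they proved that $\varphi_t=\rho_t/\pi$ satisfies
\begin{equation}\label{eq:FSW}
\int|\nabla\varphi_t|^2\,d\pi=\mathcal O\big(1/(\sigma t)\big),
\end{equation}
and that $\varphi_t\to0$ in $L^2(\pi)$ if $\pi$ has infinite mass. Underdamped analogues of \eqref{eq:FSW} appear in \cite{Sun}. Since $\varphi_t$ itself vanishes, \eqref{eq:FSW} does not say whether $\rho_t$ is locally proportional to $\pi$. It is noted in \cite{FSW} that the estimate gives no rate for the law, and a full description of the exploration phase is left there as an open question.

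Other results concern different regimes. The functional inequalities of \cite{CS,GHS} require integrable $\pi$. The limit dynamics on $\W$ in \cite{Kat,LWA,SSP} arise from a singular limit on bounded intervals of a slow time; see \cite{Lar} for zero sets of real-analytic potentials. Non-normalizable Gibbs states for asymptotically flat potentials are studied in \cite{AKB}. Smooth PL functions have recently been described up to diffeomorphism \cite{BCR}, but a diffeomorphism does not preserve the large-time behavior of a diffusion.

On a general weighted manifold, Gaussian bounds are equivalent to volume doubling together with a scale-invariant Poincar\'e inequality \cite{Gri91,SC}. Volume growth alone does not decide the matter. Two copies of $\mathbb R^3$ joined by a neck have Euclidean growth and no Gaussian lower bound, while paraboloids have Gaussian bounds and non-Euclidean growth. We show that for PL energies volume growth does decide it.

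\subsection{Our Contribution}

We work under the following hypothesis.

\begin{assumption}\label{ass}
The energy $\obj\in C^\infty(\R)$ has minimum $0$, and $\W$ is neither a point nor $\R$. For some $\ell_0,\ell_1>0$ and $\ell_2,\ell_3\ge0$,
\[
\ell_1\obj\le|\nabla\obj|^2\le\ell_0\obj,\qquad \Delta\obj\le\ell_2\obj+\ell_3,\qquad 2\sigma\ell_2\le\ell_1 .
\]
\end{assumption}

These inequalities hold at every temperature for a PL function with Lipschitz gradient. They also hold for $\obj=|F-y|^2$ if the tangent kernel $DF\,DF^\top$ is uniformly bounded above and below and $D^2F$ is bounded. Under Assumption~\ref{ass}, $\W$ is an unbounded manifold of dimension $k\ge1$ and $\pi$ has infinite mass (Section~\ref{sec:geometry}). We obtain four results.

\begin{enumerate}
\item \textbf{A necessary and sufficient condition.} The bounds suggested by \eqref{eq:model} hold exactly when the Gibbs mass of balls is $\mathcal O(r^k)$. No other growth, not even an extra logarithm, is compatible with diffusive exploration.
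\item \textbf{Large-time behavior of the law.} Under this condition we prove local convergence to the Gibbs measure and loss of memory. The exact order in \eqref{eq:FSW} is $t^{-1-k/2}$.
\item \textbf{A central limit theorem.} Under the same condition, the law started from a typical minimizer is nearly Gaussian at all but a bounded number of dyadic time scales.
\item \textbf{Failure of exploration.} Without the condition, even the qualitative loss of memory can fail.
\end{enumerate}

The main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(a)] \emph{Euclidean growth.} There is $\Theta$ such that $\pi(B(x,r))\le\Theta\,\sigma^{(d-k)/2}r^k$ for all $x\in\W$ and $r\ge\sqrt\sigma$.
\item[(b)] \emph{Gaussian bounds.} For every $h\ge1$ there are $c,C>0$ such that, for $t\ge1$ and all $x,w$ within distance $h\sqrt\sigma$ of $\W$,
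\[
c\exp\Big(-\frac{\obj(w)}\sigma-\frac{C|w-x|^2}{\sigma t}\Big)
\le\sigma^{d/2}t^{k/2}\rho^x_t(w)\le
C\exp\Big(-\frac{\obj(w)}\sigma-\frac{|w-x|^2}{8\sigma t}\Big).
\]
\item[(c)] \emph{Diffusive exploration.} There is $c>0$ such that, for $t\ge1$ and all $x,w\in\W$ with $|w-x|\le2\sqrt{\sigma t}$,
\[
\rho_t^x(w)\ge c\,\frac{\pi(w)}{\pi(B(x,\sqrt{\sigma t}))}.
\]
\end{itemize}
If (a) holds, the constants in (b) depend only on $d,\ell_0,\ell_1,\ell_3,\Theta$ and $h$.
\end{theorem}

Condition (c) does not mention $k$. Condition (a) says that $\W\cap B(x,r)$ can be covered by $\mathcal O(r^k)$ unit balls, so it depends only on the set $\W$. It holds when $\obj$ is semialgebraic or, more generally, definable in an o-minimal structure (Proposition~\ref{prop:tame}). This includes energies given by finite formulas in polynomials, $\exp$ and $\log$.

\begin{theorem}\label{thm:large}
Let Assumption~\ref{ass} and (a) hold. There is $\alpha>0$ with the following properties as $t\to\infty$.
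\begin{itemize}
\item[(i)] Any two solutions whose initial laws have finite first moments satisfy $\|\rho_t-\rho_t'\|_{\rm TV}=\mathcal O(t^{-\alpha})$.
\item[(ii)] Suppose that $w_0$ is deterministic or that $\varphi_0\in L^2(\pi)$. For every compact set $Z$ of positive volume,
\[
\rho_t(Z)\asymp t^{-k/2},\qquad
\sup_{w\in Z}\Big|\frac{\rho_t(w)/\rho_t(Z)}{\pi(w)/\pi(Z)}-1\Big|=\mathcal O(t^{-\alpha}),\qquad
\int|\nabla\varphi_t|^2d\pi\asymp t^{-1-k/2}.
\]
\item[(iii)] The process is recurrent if $k\le2$ and transient if $k\ge3$.
\end{itemize}
\end{theorem}

The direction and the roughness of $\W$ may change from scale to scale. We therefore allow the covariance in the central limit theorem to depend on the scale.

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass} and (a) hold, and let $X$ be a maximal $\sqrt\sigma$-separated subset of $\W$. There is $c_*>0$ with the following property. Let $\mathcal G$ be the set of centered Gaussian laws whose covariance has rank $k$ and nonzero eigenvalues in $[c_*,1]$. Call $(x,j)$ \emph{$\eps$-exceptional} if, for $w_0=x$ and $t=4^j$, the law of $(w_t-x)/\sqrt{2\sigma t}$ is at Prokhorov distance more than $\eps$ from $\mathcal G$. For $x$ uniformly distributed in $X\cap B(x_0,2^J\sqrt\sigma)$,
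\[
\E\,\#\{0\le j\le J:\ (x,j)\text{ is $\eps$-exceptional}\}\le C_\eps ,
\]
where $C_\eps$ does not depend on $x_0\in\W$ or on $J\in\mathbb N$.
\end{theorem}

\begin{theorem}\label{thm:example}
For every $\eps\in(0,1)$ there is $\obj\in C^\infty(\mathbb R^3)$ with $\min\obj=0$, $k=2$ and
\[
\tfrac12|\nabla\obj|^2\ge(1-\eps)\obj,\qquad -\eps I\le\nabla^2\obj\le(1+\eps)I,
\]
such that, for every $\sigma>0$, the process is transient and $\inf_{t>0}\|\rho_t^x-\rho_t^y\|_{\rm TV}>0$ for some $x,y$.
\end{theorem}

\begin{remark}
Our hypotheses are global and our constants depend on $d$. We make no claim about networks that satisfy the PL inequality only near their initialization.
\end{remark}

The closest antecedent of (a)$\Rightarrow$(b) is the theorem of Semmes \cite{Sem} that Ahlfors regular, linearly contractible manifolds satisfy a Poincar\'e inequality; see also \cite{BMW}. The gradient flow makes $\W$ linearly contractible. We give a short proof of a coarse version of Semmes' inequality, in the spirit of the filling radius estimate in \cite{Gro}. Since $\pi$ is not doubling on $\R$, we then run Nash's argument \cite{Nash,FS} directly.

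The converse is related to the rectifiability of Euclidean sets that carry a Poincar\'e inequality \cite{Che,Azz}. In \cite{Azz} the bound $\mathcal O(r^k)$ is a hypothesis, whereas here it is the conclusion. We observe that the subadditive matrices of homogenization theory \cite{DM,AKM} form a bounded submartingale across scales, and we combine this with a stopping-time argument in the style of \cite{DS}.

Section~\ref{sec:geometry} treats the geometry of $\W$. Section~\ref{sec:gauss} proves (a)$\Rightarrow$(b)$\Rightarrow$(c), and Section~\ref{sec:large} proves Theorem~\ref{thm:large}. Section~\ref{sec:converse} proves (c)$\Rightarrow$(a). Sections~\ref{sec:clt} and~\ref{sec:example} prove Theorems~\ref{thm:clt} and~\ref{thm:example}.

\section{Geometry of the set of minimizers}\label{sec:geometry}

\subsection{Normalization and first consequences}

Replacing $\obj$ by $\obj(\sqrt\sigma\,\cdot)/\sigma$ and $w_t$ by $w_t/\sqrt\sigma$, we take $\sigma=1$ in Sections~\ref{sec:geometry}--\ref{sec:clt}. The generator is $\gen=\Delta-\nabla\obj\cdot\nabla$. Assumption~\ref{ass} and It\^o's formula give, as in \cite{FSW},
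\begin{equation}\label{eq:drift}
\gen\obj\le\ell_3-\tfrac12|\nabla\obj|^2,\qquad
\E_w\obj(w_t)\le e^{-\ell_1t/2}\obj(w)+2\ell_3/\ell_1 .
\end{equation}
We write $\D(w)=\operatorname{dist}(w,\W)$, $T_h=\{\D\le h\}$ and $\jb w=(1+|w|^2)^{1/2}$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$.

\begin{lemma}\label{lem:retraction}
We have $\frac{\ell_1}4\D^2\le\obj\le\frac{\ell_0}4\D^2$. There is a continuous map $\Phi:\R\to\W$ such that
\begin{equation}\label{eq:retraction}
|\Phi(w)-z|\le\kappa|w-z|\quad(w\in\R,\ z\in\W),\qquad \kappa=1+\sqrt{\ell_0/\ell_1}.
\end{equation}
The closed set $\W$ is a connected, orientable, unbounded smooth submanifold without boundary.
\end{lemma}

\begin{proof}
These facts are known \cite{KNS,BCR}, and we recall the argument. The function $\sqrt\obj$ is $\frac12\sqrt{\ell_0}$-Lipschitz, which gives the upper bound. Along the gradient flow, $\obj$ decays exponentially and $\sqrt\obj$ decreases by at least $\frac12\sqrt{\ell_1}$ per unit length. So the trajectory from $w$ has length at most $2\sqrt{\obj(w)/\ell_1}$ and converges, locally uniformly in $w$, to a point $\Phi(w)\in\W$. This gives the lower bound and \eqref{eq:retraction}.

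The minimizers of a smooth PL function form a smooth embedded submanifold \cite{RB}. As a retract of $\R$, this manifold is contractible, hence connected and orientable. A contractible manifold without boundary is noncompact unless it is a point.
\end{proof}

Fix a maximal $1$-separated set $X\subset\W$. The open balls $B(z,1)$, $z\in X$, cover $\W$. Put $N(x,r)=\#(X\cap B(x,r))$ and $V(x,r)=\pi(B(x,r))$. For $x\in\W$ and $r\ge1$,
\begin{equation}\label{eq:NV}
c\,\big(1+N(x,r/2)\big)\le\pi(T_1\cap B(x,r))\le V(x,r)\le C\,N(x,3r/2).
\end{equation}
The first inequality holds because $\pi\ge c$ on $T_1$. For the last one, note that $\pi(w)\le Ce^{-c|w-z|^2}$ if $z$ is a point of $X$ nearest to $w$. For $w\in B(x,r)$, either $z\in B(x,3r/2)$ or $|w-z|\ge r/2$, and points of the second kind contribute at most $Cr^de^{-cr^2}\le C$. In particular, (a) is equivalent to $N(x,r)\le Cr^k$ for $x\in\W$, $r\ge1$.

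The drift grows at most linearly, so the process does not explode. Let $P_t$ be its semigroup and $p_t(x,y)$ its symmetric kernel with respect to $\pi$, so that $\rho_t^x=p_t(x,\cdot)\pi$. On every tube $T_h$ the drift is bounded and $\pi\asymp1$. The local parabolic Harnack inequality and the local kernel bounds \cite{Aro} therefore give
\begin{align}
p_t(x,y)&\asymp t^{-d/2} &&(x\in T_h,\ |x-y|\le\sqrt t,\ t\le t_1),\label{eq:local}\\
p_{t+1}(x',y')&\ge c\,p_t(x,y) &&(x,y\in\W,\ |x-x'|\le1,\ |y-y'|\le1,\ t\ge1).\label{eq:harnack}
\end{align}
The constants in \eqref{eq:local} depend on $h$ and $t_1$.

\subsection{Separating two minimizers}

The next lemma says that $\W$ has no narrow necks. It uses only \eqref{eq:retraction} and the fact that $\W$ is a manifold.

\begin{lemma}\label{lem:cut}
Let $x,y\in\W$, $R=\jb{x-y}$ and $\varrho(w)=\min\{\jb{w-x},\jb{w-y}\}$. Let $g\in C^\infty(\W)$ satisfy $g(x)=1$ and $g(y)=0$. Suppose that $Z\subset\W$ is finite and that $dg=0$ on $\W\cap B(x,5\kappa R)\setminus\bigcup_{z\in Z}B(z,1)$. Then
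\[
\sum_{z\in Z}\varrho(z)^{1-k}\ge c(d,\kappa)>0 .
\]
\end{lemma}

\begin{proof}
The path $\Phi([x,y])$ joins $x$ to $y$ in $\W\cap B(x,\kappa R)$. Hence $Z\ne\emptyset$, which settles $k=1$. Let $k\ge2$, and suppose that the sum, denoted by $\Sigma$, is small.

\emph{Step 1. A map of low rank near $Z$.} Define $\iota:\R\to\mathbb R^{2d+2}$ by
\[
\iota(w)=\Big(\log\jb{w-x},\ \frac{w-x}{\jb{w-x}},\ \log\jb{w-y},\ \frac{w-y}{\jb{w-y}}\Big).
\]
Then $|D\iota|\le C/\varrho$. If $|\iota(w)-\iota(w')|_\infty\le2\eps\le1$, then $|w-w'|\le C\eps\varrho(w)$. We will fix $\eps$ depending only on $d$ and $\kappa$.

Choose $a$ uniformly in $[0,\eps]^{2d+2}$. Call the index $i$ \emph{active} at $z\in Z$ if the interval $\iota_i(\overline B(z,1))$ meets $a_i+\eps\mathbb Z$. For fixed $z$ these events are independent, and each has probability at most $C/(\eps\varrho(z))$. The probability that some $z$ has at least $k-1$ active indices is thus at most $C\eps^{1-k}\Sigma<1$. Fix $a$ for which every $z\in Z$ has at most $k-2$ active indices.

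For each $i$, mollify the indicators of the intervals $a_i+\eps[m,m+1)$, $m\in\mathbb Z$, to obtain a smooth partition of unity on $\mathbb R$. Use a radius below $\eps/2$, and so small that all these functions are constant on $\iota_i(\overline B(z,1))$ whenever $i$ is not active at $z$. Their products, composed with $\iota$, form a locally finite partition of unity $(\chi_\nu)$ on $\R$. For each nonzero $\chi_\nu$ pick $q_\nu$ with $\chi_\nu(q_\nu)>0$, and put $f=\sum_\nu\chi_\nu q_\nu$. Then $|f(w)-w|\le C\eps\varrho(w)$. On each $B(z,1)$, the map $f$ is a smooth function of at most $k-2$ of the $\iota_i$.

Choose a smooth map $\widetilde\Phi:\R\to\W$ within $\eps$ of $\Phi$, and put $\Psi=\widetilde\Phi\circ f|_{\W}$. By \eqref{eq:retraction}, for $\eps$ small,
\[
|\Psi(w)-w|\le\frac{\varrho(w)}{2\kappa},\qquad
\operatorname{rank}D\Psi\le k-2\ \text{ on }\W\cap\bigcup_{z\in Z}B(z,1).
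\]

\emph{Step 2. A degree argument.} The homotopy $\Phi(w+s(\Psi(w)-w))$, $0\le s\le1$, moves $w$ by at most $\varrho(w)/2$. It is therefore proper, and $\Psi$ has degree one.

Let $U$ be the component of $\W\cap B(x,\kappa R)$ containing $x$ and $y$. Choose $k$-forms $\alpha_x,\alpha_y$ of integral one, compactly supported in $U\cap B(x,1)$ and $U\cap B(y,1)$. Since $U$ is connected and oriented, $\alpha_x-\alpha_y=d\omega$ for a $(k-1)$-form $\omega$ compactly supported in $U$. The forms $\Psi^*\alpha_x$, $\Psi^*\alpha_y$ and $\Psi^*\omega$ are supported in $\overline B(x,3)$, $\overline B(y,3)$ and $\overline B(x,2\kappa R+1)$, respectively.

As $\Sigma$ is small, $Z$ is at distance more than $3\kappa+1$ from $x$ and $y$. Using the paths $\Phi([x,w])$ and $\Phi([y,w])$, we see that $g=1$ on $\W\cap\overline B(x,3)$ and $g=0$ on $\W\cap\overline B(y,3)$. Stokes' theorem gives
\[
1=\int_{\W}g\,\Psi^*(\alpha_x-\alpha_y)=-\int_{\W}dg\wedge\Psi^*\omega .
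\]
But $\Psi^*\omega$ vanishes wherever $\operatorname{rank}D\Psi\le k-2$. The last integrand is therefore zero, a contradiction.
\end{proof}

Join two points of $X$ by an edge if their distance is less than $2$. This graph is connected. For $u:X\to\mathbb R$, let $|\partial u|(z)$ be the maximum of $|u(z)-u(z')|$ over the neighbors $z'$ of $z$.

\begin{corollary}\label{cor:riesz}
For $x\in\W$ and $r\ge1$,
\begin{equation}\label{eq:lowervol}
N(x,r)\ge cr^k,\qquad \pi(T_1\cap B(x,r))\ge cr^k .
\end{equation}
For $u:X\to\mathbb R$ and $x,y\in X$,
\begin{equation}\label{eq:riesz}
|u(x)-u(y)|\le C\sum_{z\in X\cap B(x,C\jb{x-y})}\big(\jb{z-x}^{1-k}+\jb{z-y}^{1-k}\big)\,|\partial u|(z).
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:lowervol} we may assume $r\ge10$. Choose $y\in\W$ with $|x-y|\ge3r$. For an integer $s\in[r/2,r-2]$, apply Lemma~\ref{lem:cut} to a function of $|w-x|$ that drops from $1$ to $0$ between $s$ and $s+1$. It shows that at least $cr^{k-1}$ points $z\in X$ satisfy $s-1<|z-x|<s+2$. Sum over $s$ and use \eqref{eq:NV}.

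For \eqref{eq:riesz}, let $(\psi_z)_{z\in X}$ be a smooth partition of unity on $\W$ subordinate to the balls $B(z,1)$. For $u(y)<s<u(x)$, apply the lemma to $g=\sum_{u(z)>s}\psi_z$. We may take for $Z$ the points of $X\cap B(x,5\kappa\jb{x-y}+1)$ with $u(z)-|\partial u|(z)\le s<u(z)$. Integrate over $s$.
\end{proof}

The next lemma bounds the large-scale dimension of $\W$ from above.

\begin{lemma}\label{lem:disc}
Let $x_n\in\W$ and $r_n\to\infty$. Let $P$ be a linear subspace such that $\D(x_n+r_ne)=o(r_n)$ for every $e\in P$ with $|e|\le\frac12$. Then $\dim P\le k$.
\end{lemma}

\begin{proof}
The convergence is uniform in $e$, because $\D$ is Lipschitz. Let $\Pi$ be the orthogonal projection onto $P$. By \eqref{eq:retraction}, the continuous maps $e\mapsto\Pi(\Phi(x_n+r_ne)-x_n)/r_n$ converge uniformly to the identity on $P\cap\overline B(0,\frac12)$. By Brouwer's theorem, their images have interior points in $P$ for large $n$. Each image lies in an affine image of the $k$-dimensional manifold $\W$.
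\end{proof}

\begin{proposition}\label{prop:tame}
Suppose that the $k$-dimensional volume satisfies $\mathcal H^k(\W\cap B(x,r))\le\Theta_0r^k$ for all balls. Then (a) holds with $\Theta=C\Theta_0$ at every admissible temperature. This is the case if $\W$ is definable in an o-minimal structure.
\end{proposition}

\begin{proof}
Both the hypothesis and \eqref{eq:retraction} are invariant under dilations. By the first bound in \eqref{eq:lowervol}, a maximal $\delta$-separated subset of $\W$ has at least $c\delta^{-k}$ points in $B(z,\frac14)$, for $z\in\W$ and $\delta\le\frac14$. Letting $\delta\to0$ and using the smoothness of $\W$, we get $\mathcal H^k(\W\cap B(z,\frac12))\ge c$. Hence $N(x,r)\le C\Theta_0r^k$ for $r\ge1$.

A definable $k$-dimensional set meets almost every affine $(d-k)$-plane in a uniformly bounded number of points \cite{vdD}. The Cauchy--Crofton formula then gives the hypothesis.
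\end{proof}

\section{Gaussian bounds under Euclidean growth}\label{sec:gauss}

In this section and the next we assume (a). Thus $N(x,r)\asymp V(x,r)\asymp r^k$ for $x\in\W$, $r\ge1$. Unless stated otherwise, constants may depend on the tube width $h\ge1$.

\subsection{Functional inequalities}

Let $f_{x,r}$ be the $\pi$-average of $f$ over $T_1\cap B(x,r)$. Let $\nu_{x,r}$ be the probability measure proportional to $\jb{(w-x)/r}^{-2k-4}\pi(w)$. Its normalizing constant is of order $r^k$.

\begin{proposition}\label{prop:ineq}
For $f\in H^1(\pi)$, $x\in\W$ and $r,h\ge1$,
\begin{align}
\int_{\R\setminus T_h}f^2d\pi&\le C_0h^{-2}\big(\|f\|_2^2+\|\nabla f\|_2^2\big),\label{eq:T}\\
\int_{T_h\cap B(x,r)}|f-f_{x,r}|^2d\pi&\le Cr^2\int_{B(x,Cr)}|\nabla f|^2d\pi,\label{eq:P}\\
\|f\|_2^2&\le Cr^2\|\nabla f\|_2^2+Cr^{-k}\|f\|_1^2,\label{eq:N}
\end{align}
where $C_0$ does not depend on $h$. If $r$ exceeds a constant $r_0$, then $\nu=\nu_{x,r}$ satisfies
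\begin{equation}\label{eq:W}
\Big(\int\big|f-{\textstyle\int}f\,d\nu\big|\,d\nu\Big)^2\le Cr^2\int|\nabla f|^2d\nu .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1. The transversal bound.} We use the Lyapunov argument of \cite{BBCG}. By density we may take $f\in C_c^\infty$. By \eqref{eq:drift} and integration by parts,
\[
\int f^2\big(\tfrac12|\nabla\obj|^2-\ell_3\big)d\pi\le2\int f\,\nabla f\cdot\nabla\obj\,d\pi
\le\tfrac14\int f^2|\nabla\obj|^2d\pi+4\|\nabla f\|_2^2 .
\]
Since $|\nabla\obj|\ge c\D$, this gives \eqref{eq:T}. Taking $h_0\ge1$ with $h_0^2\ge2C_0$, we obtain
\begin{equation}\label{eq:T2}
\|f\|_2^2\le2\int_{T_{h_0}}f^2d\pi+\|\nabla f\|_2^2 .
\end{equation}

\emph{Step 2. The Poincar\'e inequality.} Put $X_r=X\cap B(x,r)$. By (a), the kernel $\jb{z-z'}^{1-k}$ on $X_{Cr}$ has row and column sums at most $Cr$. Schur's test and \eqref{eq:riesz} give
\[
\frac1{\#X_r}\sum_{y,y'\in X_r}|u(y)-u(y')|^2\le Cr^2\sum_{z\in X_{Cr}}|\partial u|(z)^2 .
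\]
Apply this, with radius $r+h+1$, to the Lebesgue averages $u(z)$ of $f$ over $B(z,1)$. Since $\pi\asymp1$ on $B(z,h+3)$, the Euclidean Poincar\'e inequality gives
\[
|\partial u|(z)^2+\int_{B(z,h+1)}|f-u(z)|^2d\pi\le C\int_{B(z,h+3)}|\nabla f|^2d\pi .
\]
The balls $B(z,h+1)$ cover $T_h$, and the larger balls have bounded overlap. This proves \eqref{eq:P} with some constant in place of $f_{x,r}$. That constant can be replaced by $f_{x,r}$, because $T_1\cap B(x,r)$ and $T_h\cap B(x,r)$ have comparable masses.

\emph{Step 3. The Nash inequality.} We may assume $r\ge2h_0$. Cover $T_{h_0}$ by balls $B(x_i,r)$ with $(r/2)$-separated centers in $\W$. By \eqref{eq:P} and \eqref{eq:lowervol},
\[
\int_{T_{h_0}\cap B(x_i,r)}f^2d\pi\le Cr^2\int_{B(x_i,Cr)}|\nabla f|^2d\pi+Cr^{-k}\Big(\int_{B(x_i,r)}|f|\,d\pi\Big)^2 .
\]
Sum over $i$ and use \eqref{eq:T2}.

\emph{Step 4. The weighted inequality.} Put $\psi=\jb{(w-x)/r}^{-1}$, $m=2k+4$, $g=f-f_{x,r}$ and $\mathcal I=\int|\nabla f|^2\psi^md\pi$. Inequality \eqref{eq:P} at radius $2^jr$ also controls $f_{x,r}-f_{x,2^jr}$. It yields
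\[
\int_{T_{h_0}\cap B(x,2^jr)}g^2d\pi\le C2^{j(k+2)}r^2\int_{B(x,C2^jr)}|\nabla f|^2d\pi\le C2^{j(k+2+m)}r^2\mathcal I .
\]
With $m'=m+k+3$, summation over $j$ gives $\int_{T_{h_0}}g^2\psi^{m'}d\pi\le Cr^2\mathcal I$. Apply \eqref{eq:T2} to $g\psi^{m'/2}$. Since $|\nabla\psi|\le\psi/r$, the term containing $\nabla\psi$ is absorbed for $r\ge r_0$. Thus $\int g^2\psi^{m'}d\pi\le Cr^2\mathcal I$. Finally, $2m-m'=k+1$ and $\int\psi^{k+1}d\pi\le Cr^k$. Cauchy--Schwarz gives $(\int|g|\psi^md\pi)^2\le Cr^{k+2}\mathcal I$, which implies \eqref{eq:W}.
\end{proof}

\subsection{The upper bound}

Let $\|f\|_1+\|f\|_2=1$ and $I(t)=\|P_tf\|_2^2\le1$. Then $I'=-2\|\nabla P_tf\|_2^2$. Choosing $r^k$ to be a large multiple of $1/I$ in \eqref{eq:N}, we get $I'\le-cI^{1+2/k}$. Hence, for all $f\in L^1(\pi)\cap L^2(\pi)$,
\begin{equation}\label{eq:decay}
\|P_tf\|_2\le Ct^{-k/4}\big(\|f\|_1+\|f\|_2\big).
\end{equation}
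Let $\gamma(t)=\min\{t^{d/2},t^{k/2}\}$. Applying \eqref{eq:decay} to $p_1(x,\cdot)$ and using \eqref{eq:local}, we find that $p_t(x,x)\le C/\gamma(t)$ for all $x\in T_h$ and $t>0$.

We now use a theorem of Grigor'yan, see \cite{Gri97} and \cite[Chapter~16]{Gri09}. It holds on any weighted manifold. If $\gamma$ is increasing and doubling, and $p_t(x,x)\le C/\gamma(t)$ for one point $x$ and all $t>0$, then
\begin{equation}\label{eq:ED}
\int p_t(x,z)^2e^{|x-z|^2/(4t)}d\pi(z)\le C'/\gamma(t).
\end{equation}
Here $C'$ depends only on $C$ and on the doubling constant of $\gamma$. We have $|x-z|^2+|y-z|^2\ge\frac12|x-y|^2$. Moreover, (a) and $\pi\le1$ give $\int|z-x|^2e^{-|z-x|^2/(4t)}d\pi(z)\le Ct\gamma(t)$. Two applications of Cauchy--Schwarz to \eqref{eq:ED} now show that, for $x,y\in T_h$ and $t>0$,
\begin{equation}\label{eq:upper}
p_t(x,y)\le\frac C{\gamma(t)}e^{-|x-y|^2/(8t)},\qquad \E_x|w_t-x|\le C\sqrt t .
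\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{prop:near}
If $x,y\in T_h$ and $|x-y|\le\sqrt t$, then $p_t(x,y)\ge c/\gamma(t)$.
\end{proposition}

\begin{proof}
By \eqref{eq:local} we may assume that $t=2r^2$ with $r$ large. Choose $x_0\in\W$ with $x,y\in B(x_0,2r)$, and let $\nu=\nu_{x_0,r}$. For $\eps>0$ put
\[
f_s=\log\big(r^kp_s(x,\cdot)+\eps\big),\qquad G(s)=\int f_s\,d\nu .
\]
Note that $f_s-\log\eps\in H^1(\pi)$. The logarithmic gradient of $d\nu/d\pi$ is at most $C/r$, so integration by parts gives
\[
G'(s)\ge\tfrac12\int|\nabla f_s|^2d\nu-Cr^{-2}.
\]

Let $r^2/2\le s\le r^2$. By \eqref{eq:upper}, $\rho_s^x(B(x_0,Kr))\ge\frac34$ for a constant $K$. By (a), for a small $c_1>0$ the set $E_s=\{w\in B(x_0,Kr):r^kp_s(x,w)\ge c_1\}$ has $\rho_s^x(E_s)\ge\frac12$. Since $\|p_s(x,\cdot)\|_2^2\le Cr^{-k}$, it follows that $\pi(E_s)\ge cr^k$ and $\nu(E_s)\ge c$. Inequality \eqref{eq:W} therefore yields
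\[
r^2G'(s)\ge c\,(\log c_1-G(s))_+^2-C .
\]
This forces $G(r^2)\ge-C$, whatever the value of $G(r^2/2)$. Letting $\eps\to0$ gives $\int\log(r^kp_{r^2}(x,\cdot))\,d\nu\ge-C$, and the same holds for $y$. By Jensen's inequality,
\[
p_{2r^2}(x,y)\ge cr^k\int p_{r^2}(x,\cdot)\,p_{r^2}(y,\cdot)\,d\nu\ge cr^{-k}.
\]
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c)]
The upper bound in (b) is \eqref{eq:upper}. For the lower bound, apply \eqref{eq:riesz} to the graph distance from a point of $X$. By (a), graph distance is at most a constant times Euclidean distance. So any $x,y\in T_h$ are joined in $T_h$ by a path of length at most $C\jb{x-y}$.

Let $t\ge1$, $n=\lceil K\jb{x-y}^2/t\rceil$ with $K$ large, and $s=t/n$. Choose points $x=z_0,\dots,z_n=y$ on the path with $|z_i-z_{i+1}|\le\sqrt s/3$. By \eqref{eq:lowervol}, the sets $T_{h+1}\cap B(z_i,\sqrt s/3)$ have mass at least $c\gamma(s)$. Restrict the Chapman--Kolmogorov integral to these sets and use Proposition~\ref{prop:near}. We get
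\[
p_t(x,y)\ge c^n/\gamma(s)\ge ct^{-k/2}e^{-C|x-y|^2/t}.
\]
Finally, (b) implies (c) by \eqref{eq:lowervol}, which did not use (a).
\end{proof}

\section{The large-time behavior of the law}\label{sec:large}

We first extend the moment bound to arbitrary starting points. Fix $x_0\in\W$.

\begin{lemma}\label{lem:moment}
There is $C_1\ge1$ such that $\E_w|w_s-x_0|\le C_1(|w-x_0|+\sqrt s)$ for all $w\in\R$ and $s>0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the hitting time of $\{\obj\le1+4\ell_3/\ell_1\}$. This set lies in a tube. Outside it, concavity of the square root and \eqref{eq:drift} give
\[
\gen\sqrt\obj\le\frac{\gen\obj}{2\sqrt\obj}\le-\frac{\sqrt{\ell_1}}8|\nabla\obj|.
\]
Hence $\E_w\int_0^\tau|\nabla\obj(w_u)|\,du\le C\sqrt{\obj(w)}\le C|w-x_0|$. By \eqref{eq:langevin}, $\E_w|w_{s\wedge\tau}-w|\le C|w-x_0|+\sqrt{2ds}$. After time $\tau$, use \eqref{eq:upper} and the strong Markov property.
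\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(i) Put $K=4C_1^2$. For $t\ge1$, let $\mathcal P_t(\zeta,\cdot)$ be the law of $(w_{Kt}-x_0)/\sqrt{Kt}$ given $w_t=x_0+\sqrt t\,\zeta$. By Lemma~\ref{lem:moment},
\[
\int|\zeta'|\,\mathcal P_t(\zeta,d\zeta')\le\tfrac12|\zeta|+C_1 .
\]
Let $|\zeta|\le5C_1$. By \eqref{eq:drift} and Lemma~\ref{lem:moment}, $w_{2t}$ lies in $T_h\cap B(x_0,C\sqrt t)$ with probability at least $\frac12$, for constants $h$ and $C$. By (b), the law of $w_{Kt}$ then dominates $ct^{-k/2}\pi$ on $T_1\cap B(x_0,\sqrt t)$. So the measures $\mathcal P_t(\zeta,\cdot)$, $|\zeta|\le5C_1$, have a common minorant of mass $c>0$.

These are the drift and minorization conditions of \cite[Theorem~1.3]{HM}. That theorem provides $\beta>0$ and $q<1$, depending only on $C_1$ and $c$, such that $\mathcal P_t$ contracts the distance $\int(1+\beta|\zeta|)\,d|\mu-\mu'|$ between probability measures by the factor $q$. Apply it at $t=1,K,K^2,\dots$. Since total variation distance does not increase in time, (i) follows. We may assume $\alpha\le\frac14$.

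(ii) In both cases $\varphi_1\in L^2(\pi)$, so $\|\varphi_t\|_2\le Ct^{-k/4}$ for large $t$ by \eqref{eq:decay}. For $y\in Z$ it follows that $\varphi_{2t}(y)\le\|\varphi_t\|_2\|p_t(y,\cdot)\|_2\le Ct^{-k/2}$. Since $\rho_0$ charges a compact set, (b) gives $\varphi_t\ge ct^{-k/2}$ on $Z$ and on $T_1\cap B(x_0,\sqrt t)$. This proves the first claim.

For $y,y'\in Z$, put $f=p_t(y,\cdot)-p_t(y',\cdot)$. By the proof of (i) and by \eqref{eq:ED}, $\|f\|_1+\|f\|_2\le Ct^{-\alpha}$ uniformly in $y,y'$. By \eqref{eq:decay},
\[
|\varphi_{3t}(y)-\varphi_{3t}(y')|\le\|\varphi_t\|_2\|P_tf\|_2\le Ct^{-k/2-\alpha}.
\]
This proves the second claim.

The bounds above also show that $I(t)=\|\varphi_t\|_2^2\asymp t^{-k/2}$. By the spectral theorem $I$ is convex and decreasing. Therefore, for $L>1$,
\[
\frac{I(t)-I(Lt)}{Lt}\le-I'(t)=2\|\nabla\varphi_t\|_2^2\le\frac{2I(t/2)}t .
\]
Taking $L$ large proves the third claim.

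(iii) A diffusion on a connected weighted manifold is recurrent if and only if $\int_1^\infty p_t(x,x)\,dt=\infty$, see \cite{Gri99}. Apply (b).
\end{proof}

\section{Necessity of Euclidean growth}\label{sec:converse}

We attach an effective diffusion matrix to every cube. Around a typical point, this matrix changes appreciably only a bounded number of times as the scale varies. While it is nearly constant, condition (c) forces $\W$ to look like a Lipschitz graph over a $k$-plane. Such a graph has Euclidean growth.

\subsection{Effective diffusion matrices}

This subsection uses neither (a) nor (c). For a cube $Q$ and $v\in\R$, let $u_{Q,v}$ minimize $\int_Q|\nabla u|^2d\pi$ among functions with boundary values $v\cdot w$. It is linear in $v$ and solves $\gen u=0$. Define the symmetric matrix $A(Q)$ by
\begin{equation}\label{eq:A}
\pi(Q)\,A(Q)v\cdot v'=\int_Q\nabla u_{Q,v}\cdot\nabla u_{Q,v'}\,d\pi=\int_Q\nabla u_{Q,v}\cdot v'\,d\pi .
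\end{equation}
Then $0\le A(Q)\le I$. Let $\mathcal C_n(Q)$ be the partition of $Q$ into $2^{nd}$ equal cubes. Let $u^n_{Q,v}$ equal $u_{Q',v}$ on each $Q'\in\mathcal C_n(Q)$. This function belongs to $H^1(Q)$ and has the boundary values of $u_{Q,v}$. Orthogonality and the maximum principle give
\begin{align}
\int_Q|\nabla u^n_{Q,v}-\nabla u_{Q,v}|^2d\pi&=\sum_{Q'\in\mathcal C_n(Q)}\pi(Q')\,(A(Q')-A(Q))v\cdot v,\label{eq:sub}\\
|u^n_{Q,v}(w)-v\cdot w|&\le2^{-n}|v|\operatorname{diam}Q .\label{eq:max}
\end{align}
Matrices carry the Frobenius norm. For a symmetric matrix $0\le A\le I$, set
\[
e_n(Q,A)=|A(Q)-A|+\sum_{Q'\in\mathcal C_n(Q)}\frac{\pi(Q')}{\pi(Q)}|A(Q')-A| .
\]

\begin{lemma}\label{lem:packing}
Let $\mathcal S$ be a finite family of dyadic subcubes of a cube $Q_0$, with $Q_0\in\mathcal S$. For $Q\in\mathcal S\setminus\{Q_0\}$, let $\widehat Q$ be the smallest member of $\mathcal S$ strictly containing $Q$. Then
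\[
\sum_{Q\in\mathcal S\setminus\{Q_0\}}\pi(Q)|A(Q)-A(\widehat Q)|^2\le d\,\pi(Q_0),\qquad
\sum_{Q\subset Q_0\text{ dyadic}}\pi(Q)\,e_n(Q,A(Q))^2\le nd\,\pi(Q_0).
\]
\end{lemma}

\begin{proof}
Draw $w$ from $\pi$ conditioned on $Q_0$. Let $A_i$ be the matrix of the cube of $\mathcal C_i(Q_0)$ containing $w$. By \eqref{eq:sub}, $(A_i)$ is a submartingale in the semidefinite order for the dyadic filtration. Since $A_i\ge0$, bounded stopping times $\tau\le\tau'$ satisfy $\E\operatorname{tr}(A_\tau(A_{\tau'}-A_\tau))\ge0$. Hence
\[
\E|A_{\tau'}-A_\tau|^2\le\E|A_{\tau'}|^2-\E|A_\tau|^2 .
\]
Thus $\sum_l\E|A_{\tau_{l+1}}-A_{\tau_l}|^2\le d$ for every nondecreasing sequence of bounded stopping times. For the first bound, take the successive depths at which the cube containing $w$ belongs to $\mathcal S$, truncated at the maximal depth in $\mathcal S$. For the second, take the $n$ arithmetic progressions of difference $n$ and use Jensen's inequality.
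\end{proof}

\begin{lemma}\label{lem:flux}
Let $|v|=1$. Let $Y$ be a vector field in $L^2(Q,\pi)$, and let $\overline Y$ equal its $\pi$-average on each cube of $\mathcal C_n(Q)$. With norms taken on $Q$,
\[
\Big|\int_Q(\nabla u_{Q,v}-Av)\cdot Y\,d\pi\Big|\le2\,\pi(Q)^{1/2}\big(e_n(Q,A)^{1/2}\|Y\|_2+\|Y-\overline Y\|_2\big).
\]
\end{lemma}

\begin{proof}
Write $e=e_n(Q,A)$. By \eqref{eq:sub}, replacing $u_{Q,v}$ by $u^n_{Q,v}$ costs at most $(e\pi(Q))^{1/2}\|Y\|_2$. Replacing $Y$ by $\overline Y$ then costs at most $2\pi(Q)^{1/2}\|Y-\overline Y\|_2$. By \eqref{eq:A}, what remains is $\sum_{Q'}\pi(Q')(A(Q')-A)v\cdot\overline Y|_{Q'}$. Since $|(A(Q')-A)v|\le1$, its absolute value is at most $(e\pi(Q))^{1/2}\|Y\|_2$.
\end{proof}

We call $(x,r,Q,A)$ \emph{$(\Lambda,n)$-quiet} if
\[
x\in\W,\quad r\ge2^n,\quad Q\supset B(x,\Lambda r)\text{ has side }6\Lambda r,\quad 0\le A\le I,\quad e_n(Q,A)\le1/n .
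\]
We use the $2^d$ shifted dyadic systems indexed by $b\in\{0,\frac13\}^d$. The cubes of side $2^j$ in system $b$ are $2^j(m+(-1)^jb+[0,1)^d)$, $m\in\mathbb Z^d$. Each system is nested. For every $x$ and $j$, some system has a cube of side $2^j$ containing $B(x,2^j/6)$. A cube of side $2^j\ge8$ is \emph{central} if it contains such a ball with $x\in\W$.

\subsection{Quiet cubes are flat}

Assume (c) for the rest of this section. For $x\in\W$ and $r\ge1$, \eqref{eq:harnack} gives
\[
1=\int p_{r^2+1}(x,\cdot)\,d\pi\ge c\sum_{z\in X\cap B(x,2r)}p_{r^2}(x,z)\ge c\,\frac{N(x,2r)}{V(x,r)} .
\]
By \eqref{eq:NV}, $N(x,2r)\le CN(x,3r/2)$. Consequently,
\begin{equation}\label{eq:doubling}
N(x,2r)\le CN(x,r),\qquad \pi(T_1\cap B(x,r))\asymp V(x,r)\asymp N(x,r).
\end{equation}
In particular, a central cube $Q$ of side $2^j$ satisfies
\begin{equation}\label{eq:central}
\#(X\cap Q)+\sup_{y\in\W\cap Q}N(y,2^j)\le C\pi(Q).
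\end{equation}

\begin{lemma}\label{lem:slab}
For every $\delta\in(0,1)$ there are $\Lambda\ge3$, $\eps>0$ and $r_1$ with the following property. Let $x\in\W$, $r\ge r_1$, $|v|=1$ and $B=B(x,\Lambda r)$. Suppose that some $u\in H^1(B)$ satisfies
\[
|u(w)-v\cdot w|\le\eps r\ \text{ on }B,\qquad \int_B|\nabla u|^2d\pi\le\eps V(x,r).
\]
Then $|v\cdot(y-x)|\le\delta r$ for all $y\in\W\cap B(x,r)$.
\end{lemma}

\begin{proof}
Suppose that $y$ violates the conclusion. Put $E=T_1\cap B(x,\delta r/8)$, $E'=T_1\cap B(y,\delta r/8)$, $t=r^2+1$ and $V=V(x,r)$. For large $r$, condition (c), \eqref{eq:harnack} and \eqref{eq:doubling} give
\begin{equation}\label{eq:cross}
\int_E\Pp_w(w_t\in E')\,d\pi(w)\ge c_\delta V .
\end{equation}

We show that few of these paths leave $B$. Take $\Lambda=2m+1$, let $\tau$ be the exit time from $B$, and put $f(w)=\E_we^{-\tau/r^2}$. Then $\gen f=r^{-2}f$ in $B$. Testing with $\chi^2f$, for a cutoff $\chi$ vanishing on $\partial B$, gives $\int\chi^2f^2d\pi\le r^2\int|\nabla\chi|^2f^2d\pi$. It follows that
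\[
\int_{B(x,s)}f^2d\pi\le\tfrac14\int_{B(x,s+2r)}f^2d\pi\qquad(s+2r\le\Lambda r).
\]
Iterating $m$ times and using \eqref{eq:doubling}, we get
\[
\int_E\Pp_w(\tau\le t)\,d\pi\le e^2\int_{B(x,r)}f\,d\pi\le C2^{-m}m^CV .
\]
Fix $m$ so that the right side is at most $c_\delta V/2$.

Let $q_t$ be the kernel of the process reflected on $\partial B$. This process agrees with ours until time $\tau$, so \eqref{eq:cross} gives $\iint_{E\times E'}q_t\,d\pi\,d\pi\ge c_\delta V/2$. If $\eps\le\delta/8$, then $|u(w)-u(w')|\ge\delta r/2$ on $E\times E'$. By the spectral theorem,
\[
2t\int_B|\nabla u|^2d\pi\ge\iint|u(w)-u(w')|^2q_t(w,w')\,d\pi\,d\pi\ge\tfrac18\delta^2c_\delta r^2V .
\]
This is a contradiction for small $\eps$.
\end{proof}

For a symmetric matrix $A$, let $P(A)$ be a $k$-dimensional subspace spanned by eigenvectors for its $k$ largest eigenvalues.

\begin{lemma}\label{lem:flat}
For every $\delta\in(0,1)$ there are $\Lambda$ and $n$ such that, for each $(\Lambda,n)$-quiet $(x,r,Q,A)$, the set $\W\cap B(x,r)$ lies within distance $\delta r$ of $x+P(A)$.
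\end{lemma}

\begin{proof}
Take $\Lambda$ from Lemma~\ref{lem:slab}. Suppose that there is a counterexample $(x_n,r_n,Q_n,A_n)$ for every $n$. By \eqref{eq:doubling}, $\pi(Q_n)\le CV(x_n,r_n)$. Let $\mu_n$ be the image, under $w\mapsto(w-x_n)/r_n$, of $\pi$ conditioned on $B(x_n,r_n)$. Along a subsequence, $\mu_n\to\mu$ weakly and $A_n\to A$. Doubling implies $0\in\operatorname{supp}\mu$.

Let $\phi\in C_c^\infty(B(0,1))$ and $Y_n(w)=(\nabla\phi)((w-x_n)/r_n)$. This field is the gradient of a test function on $Q_n$, so $\int\nabla u_{Q_n,v}\cdot Y_n\,d\pi=0$. It oscillates by $\mathcal O(2^{-n})$ on each cube of $\mathcal C_n(Q_n)$. Lemma~\ref{lem:flux} gives, in the limit,
\[
\int Av\cdot\nabla\phi\,d\mu=0\qquad\text{for all }v\in\R .
\]
Thus $\mu$ is invariant, inside the open unit ball, under translations along the range of $A$. Every $e$ in this range with $|e|\le\frac12$ therefore belongs to $\operatorname{supp}\mu$.

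For each $\beta>0$, the part of $B(x_n,r_n)$ where $\D\ge\beta r_n$ has mass at most $Cr_n^de^{-c\beta^2r_n^2}\to0$. Hence $\D(x_n+r_ne)=o(r_n)$ for $e\in\operatorname{supp}\mu$. Lemma~\ref{lem:disc} shows that $\operatorname{rank}A\le k$. So the $(k+1)$-st largest eigenvalue $\lambda_n$ of $A_n$ tends to zero.

For any unit vector $v\perp P(A_n)$, the function $u=u^n_{Q_n,v}$ satisfies
\[
\int_{Q_n}|\nabla u|^2d\pi\le(\lambda_n+1/n)\,\pi(Q_n)=o(V(x_n,r_n)).
\]
By \eqref{eq:max}, $|u-v\cdot w|=o(r_n)$. Both bounds are uniform in $v$. Lemma~\ref{lem:slab} shows that $(x_n,r_n,Q_n,A_n)$ is not a counterexample for large $n$.
\end{proof}

\subsection{Counting minimizers}

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
Given $2^d$ subspaces of dimension $k$, a generic orthogonal projection of rank $k$ is injective on each of them. By compactness of the Grassmannian, there are $\delta_0\in(0,1]$ and a finite family $\mathcal F$ of rank-$k$ orthogonal projections with the following property. For any $2^d$ such subspaces, some $\Pi\in\mathcal F$ satisfies $|\Pi e|\ge\delta_0|e|$ on their union.

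Apply Lemma~\ref{lem:flat} with $\delta=\delta_0/8$ to obtain $\Lambda$ and $n$. Put $a=1/(6\Lambda)$, and fix $j_0$ with $a2^{j_0}\ge2^n$. Let $x_0\in\W$, $J\ge j_0$ and $X_0=X\cap B(x_0,2^J)$. We must show that $\#X_0\le C2^{Jk}$. All constants below are independent of $x_0$ and $J$.

\emph{Step 1. Stopping cubes.} In each dyadic system, the cubes of side $2^J$ meeting $B(x_0,2^J)$ are declared \emph{stopping cubes} and are called roots. Given a stopping cube $S$, we also declare to be stopping cubes the maximal cubes $Q\subsetneq S$ of its system that are central, have side at least $2^{j_0}$, and satisfy $e_n(Q,A(S))>1/n$.

For such $Q$ we have $1/n<2|A(Q)-A(S)|+e_n(Q,A(Q))$. Lemma~\ref{lem:packing}, applied to each of the boundedly many roots, and \eqref{eq:doubling} give
\begin{equation}\label{eq:carleson}
\sum_{S\text{ stopping}}\pi(S)\le C\,\#X_0 .
\end{equation}
Call $j$ a \emph{stopping level} of $x\in X_0$ if $x$ lies in a stopping cube of side $2^j$. By \eqref{eq:central} and \eqref{eq:carleson}, there is a constant $K$ such that at least three quarters of the points of $X_0$ have at most $K$ stopping levels.

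\emph{Step 2. A graph property between stopping levels.} Let $j$ be a stopping level of $x$. Let $j'<j$ be the next one, with $j'=j_0-1$ if there is none. We claim that some $\Pi\in\mathcal F$ satisfies
\begin{equation}\label{eq:cone}
|\Pi(y-x)|\ge\tfrac{\delta_0}2|y-x|\qquad\text{for all }y\in\W\text{ with }a2^{j'}\le|y-x|<a2^{j-1}.
\end{equation}
In each system $b$, let $S_b$ be the smallest stopping cube of side at least $2^j$ containing $x$. Choose $\Pi\in\mathcal F$ for the $2^d$ subspaces $P(A(S_b))$.

Given $y$, choose $i$ with $a2^{i-1}\le|y-x|<a2^i$. Then $j'<i<j$. Some system $b$ has a cube $Q$ of side $2^i$ containing $B(x,2^i/6)$. This cube is central. It lies in no stopping cube of system $b$ strictly inside $S_b$, because $x$ has no stopping level in $[i,j)$. Hence $e_n(Q,A(S_b))\le1/n$, and $(x,a2^i,Q,A(S_b))$ is quiet. By Lemma~\ref{lem:flat}, $y-x$ is within $2\delta|y-x|$ of $P(A(S_b))$. Since $\delta_0(1-2\delta)-2\delta\ge\delta_0/2$, this proves \eqref{eq:cone}.

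\emph{Step 3. The density rarely drops between stopping levels.} Put $\theta(x,r)=N(x,r)/r^k$, and let $\beta\in(0,1)$. For a stopping cube $S$ of side $2^j$, define
\[
\mathrm{LD}(S)=\{x\in X_0\cap S:\ \theta(x,2^{j'(x)})\le\beta\,\theta(x,2^j)\},
\]
where $j'(x)$ is as in Step 2. Split $\mathrm{LD}(S)$ into boundedly many pieces of diameter less than $a2^{j-1}$, on each of which the projection $\Pi$ of Step 2 is the same.

In one piece, Vitali's lemma gives disjoint balls $B(x_l,r_l)$, with $r_l=2^{j'(x_l)}$, whose threefold enlargements cover the piece. By \eqref{eq:cone}, $|\Pi(x_l-x_m)|\ge\frac{\delta_0}2(r_l+r_m)$ for $l\ne m$. So the $k$-dimensional balls with centers $\Pi x_l$ and radii $\delta_0r_l/2$ are disjoint. They lie in a ball of radius $C2^j$, whence $\sum_lr_l^k\le C2^{jk}$. By doubling, the piece has at most $C\sum_lr_l^k\theta(x_l,r_l)$ points. Therefore
\[
\#\mathrm{LD}(S)\le C\beta\sup_{x\in X_0\cap S}N(x,2^j).
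\]
The supremum is at most $C\pi(S)$ if $S$ is central, and at most $C\#X_0$ if $S$ is a root. By \eqref{eq:carleson}, $\sum_S\#\mathrm{LD}(S)\le C\beta\,\#X_0$. Fix $\beta$ with $C\beta\le\frac14$.

\emph{Step 4. Conclusion.} Some $x\in X_0$ has at most $K$ stopping levels and lies in no set $\mathrm{LD}(S)$. Following its stopping levels downward from $J$ gives
\[
\theta(x,2^J)\le\beta^{-K}\theta(x,2^{j_0-1})\le C .
\]
Hence $\#X_0\le N(x,2^{J+1})\le C2^{Jk}$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{A central limit theorem at most scales}\label{sec:clt}

Assume (a). Then (c) holds, and \eqref{eq:central} is available. We use Tartar's method of oscillating test functions \cite{Tar} to show that the matrix of a quiet cube is the diffusion matrix of the process at that scale.

\begin{lemma}\label{lem:clt}
Fix $\Lambda\ge2$ and $\xi\in\R$. If $(x_n,r_n,Q_n,A_n)$ is $(\Lambda,n)$-quiet for each $n$, then
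\[
\limsup_{n\to\infty}\Big|\E_{x_n}\exp\big(i\xi\cdot(w_{r_n^2}-x_n)/r_n\big)-e^{-A_n\xi\cdot\xi}\Big|\le C_\xi/\Lambda ,
\]
where $C_\xi$ does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
We drop the index $n$. Fix $s_0\in(0,1)$ and $\phi\in C_c^\infty(B(0,\Lambda))$. In Steps 1 and 2, constants may depend on $s_0$, $\phi$ and $\Lambda$. Put $\phi_r=\phi((\cdot-x)/r)$ and $g=p_t(x,\cdot)$, with $s_0r^2\le t\le r^2$. By \eqref{eq:upper}, the spectral theorem and (a),
\[
\|g\|_2+r\|\nabla g\|_2\le Cr^{-k/2},\qquad \sup_{T_1}g\le Cr^{-k},\qquad \pi(Q)\le Cr^k .
\]

\emph{Step 1. The density is nearly constant on subcubes.} The cubes of $\mathcal C_n(Q)$ have side $\ell=6\Lambda2^{-n}r\ge1$. Fix $h\ge1$. Each subcube meeting $T_h$ lies in a ball $B(x',\ell')$ with $x'\in\W$ and $\ell'=C_h\ell$. On such a subcube put $\widetilde g=g_{x',\ell'}$, and on the others put $\widetilde g=0$. Then $0\le\widetilde g\le Cr^{-k}$, independently of $h$.

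By \eqref{eq:P} and bounded overlap, $\int_{Q\cap T_h}|g-\widetilde g|^2d\pi\le C_h4^{-n}r^{-k}$. Applying \eqref{eq:T} to $g$, and to a cutoff function equal to $1$ on $Q$, gives $\int_{Q\setminus T_h}|g-\widetilde g|^2d\pi\le Ch^{-2}r^{-k}$. Since $h$ is arbitrary, $g$ is within $o(r^{-k/2})$ in $L^2(Q,\pi)$ of a function that is constant on subcubes. This is uniform in $t$.

\emph{Step 2. The limit equation.} Let $u_m=u_{Q,v}$ and $u_m^n=u^n_{Q,v}$, where $v$ is the $m$-th coordinate vector. Writing $w^m$ for the $m$-th coordinate of $w$, put
\[
\widetilde\phi=\phi_r+\sum_{m=1}^d(u_m^n-w^m)\,\partial_m\phi_r .
\]
By \eqref{eq:sub} and \eqref{eq:max}, $\|\widetilde\phi-\phi_r\|_\infty=o(1)$ and $\|\nabla\widetilde\phi-\sum_m\partial_m\phi_r\nabla u_m\|_2=o(r^{k/2-1})$. Hence
\begin{align*}
\frac d{dt}\int\widetilde\phi\,g\,d\pi
&=-\sum_m\int\partial_m\phi_r\,\nabla u_m\cdot\nabla g\,d\pi+o(r^{-2})\\
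&=\sum_m\int g\,\nabla\partial_m\phi_r\cdot\nabla u_m\,d\pi+o(r^{-2})
=\int g\operatorname{tr}(A\nabla^2\phi_r)\,d\pi+o(r^{-2}).
\end{align*}
The second equality uses $\gen u_m=0$. The third uses Step 1 and Lemma~\ref{lem:flux} with $Y=g\nabla\partial_m\phi_r$.

\emph{Step 3. Characteristic functions.} Put $W_s=(w_{sr^2}-x)/r$ and $M(s)=\E e^{i\xi\cdot W_s}$. By \eqref{eq:upper}, $\E|W_s|\le C\sqrt s$. Take $\phi(\zeta)=e^{i\xi\cdot\zeta}\chi(\zeta/\Lambda)$, where $\chi\in C_c^\infty(B(0,1))$ equals $1$ on $B(0,\frac12)$. Integrating Step 2 gives, uniformly for $s\in[0,1]$,
\[
\Big|M(s)-1+(A\xi\cdot\xi)\int_0^sM(s')\,ds'\Big|\le C_\xi\big(\Lambda^{-1}+\sqrt{s_0}\big)+o(1).
\]
Apply Gr\"onwall's lemma, let $n\to\infty$, and then let $s_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We first identify the possible Gaussian limits. Suppose that $x_n\in\W$, $r_n\to\infty$, and that the law of $(w_{r_n^2}-x_n)/r_n$ under $\Pp_{x_n}$ converges to $\mathcal N(0,2A)$, where $0\le A\le I$. By \eqref{eq:drift}, $\E\D(w_{r_n^2})^2\le C$. So $\D(x_n+r_ne)=o(r_n)$ for $e$ in the range of $A$, and Lemma~\ref{lem:disc} gives $\operatorname{rank}A\le k$.

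Suppose that the $k$-th largest eigenvalue of $A$ is at most $\beta^2$, where $0<\beta\le1$. Then the limit law gives mass more than $\frac12$ to a union of $C\beta^{1-k}$ open balls of radius $\beta$. By (a) and Lemma~\ref{lem:retraction}, every ball of radius $s\ge1$ in $\R$ has Gibbs mass at most $Cs^k$. Cauchy--Schwarz and $\|p_{r_n^2}(x_n,\cdot)\|_2^2\le Cr_n^{-k}$ now give $\frac12\le C\beta^{1/2}$. Hence $\mathcal N(0,A)\in\mathcal G$ for a suitable constant $c_*$.

Fix $\eps>0$. We claim that there are $\Lambda$ and $n$, with $6\Lambda$ a power of two, such that $(x,j)$ is not $\eps$-exceptional whenever some $(x,2^j,Q,A)$ is $(\Lambda,n)$-quiet. Otherwise there are counterexamples for all such $\Lambda$ and $n$. Their characteristic functions are uniformly Lipschitz by \eqref{eq:upper}. Lemma~\ref{lem:clt} and a diagonal argument then give a sequence of counterexamples whose laws converge to a Gaussian as above. This contradicts the fact that the limit lies in $\mathcal G$.

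Thus each exceptional pair $(x,j)$ with $j\ge n$ has $x$ in a central cube $Q$ of side $6\Lambda2^j$ with $e_n(Q,A(Q))>1/n$. For $x\in B(x_0,2^J)$ and $j\le J$, these cubes lie in boundedly many cubes of side $6\Lambda2^J$. By \eqref{eq:central} and Lemma~\ref{lem:packing}, there are at most $C_\eps N(x_0,2^J)$ such pairs. The levels $j<n$ add at most $nN(x_0,2^J)$ pairs.
\end{proof}

\section{An energy whose dynamics keeps its memory}\label{sec:example}

The minimizers in our example follow a cone over a snowflake curve. Motion along the rays of the cone is much faster than motion along the curve, so the process escapes before it can forget its direction.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1. The cone.} Call a closed set with two complementary sides \emph{$\delta$-flat} if the following holds in every ball $B(z,r)$ centered on it. There is a hyperplane through $z$ such that the two parts of the ball at distance more than $\delta r$ from the hyperplane lie on different sides.

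Let $\Gamma:[0,1]\to\mathbb R^2$ be the von Koch arc from $(0,0)$ to $(1,0)$ with a small angle $\vartheta$, in its self-similar parametrization. We use two classical properties of these flat snowflakes, see for instance \cite{DT}. First,
\[
|\Gamma(a)-\Gamma(a')|\asymp|a-a'|^{1/D},\qquad D=\frac{\log4}{\log(2+2\cos\vartheta)}>1 .
\]
Second, the curve obtained by extending $\Gamma$ along the horizontal axis is $C\vartheta$-flat.

Put $e_a=(\Gamma(a),1)\in\mathbb R^3$. In the plane $H=\mathbb R\times\{0\}\times\mathbb R$, replace the sector spanned by $e_0$ and $e_1$ by $\{se_a:s\ge0,\ a\in[0,1]\}$. Call the resulting cone $\mathcal K$.

This cone is $\delta$-flat with $\delta=C\sqrt\vartheta$. Indeed, if $r\ge\sqrt\vartheta|z|$, the plane through $z$ parallel to $H$ works, because $\mathcal K$ deviates from $H$ by at most $C\vartheta(|z|+r)$ in $B(z,r)$. Suppose instead that $r<\sqrt\vartheta|z|$ and that the ball meets the new sector. On this ball, the coordinates $(q,s)\mapsto s(q,1)$, with $q$ rescaled by $|z|$, differ from a uniformly bi-Lipschitz affine map by at most $C\sqrt\vartheta\,r$. The flatness of the curve then applies.

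\emph{Step 2. The energy.} Let $b$ be the signed distance to $\mathcal K$, and put $\varrho=1+|b|$. By flatness, on each ball $B(w,\varrho(w))$ the function $b$ is within $C\delta\varrho(w)$ of an affine function with unit gradient. Take a Whitney partition of unity $(\chi_i)$, supported in balls $B(y_i,\varrho(y_i)/4)$ of bounded overlap, with $|\nabla^j\chi_i|\le C_j\varrho^{-j}$. Let $a_i$ be the affine function attached to $y_i$, and put $F=\sum_i\chi_ia_i$.

If two of these balls meet, their affine functions differ by at most $C\delta\varrho$ on a ball of radius $c\varrho$. Their gradients thus differ by at most $C\delta$. Consequently,
\[
|F-b|\le C\delta\varrho,\qquad \big||\nabla F|-1\big|\le C\delta,\qquad |\nabla^2F|\le C\delta/\varrho .
\]
Put $\obj=F^2/2$. Then $|\nabla\obj|^2=2\obj|\nabla F|^2$ and $\nabla^2\obj=\nabla F\otimes\nabla F+\mathcal O(\delta)$. The set $\W=F^{-1}(0)$ is a surface. For small $\vartheta$, the stated bounds on $\obj$ hold.

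Fix $\sigma>0$. We have $\pi\le Ce^{-cb^2}$, and $\pi\ge c$ where $|b|\le1$. The set $\mathcal K\cap B(0,R)$ is covered by $CR^{1+D}$ unit balls. Since $2D>1+D$, summation over dyadic shells gives
\begin{equation}\label{eq:finite}
\int\varrho^{2D}\jb w^{-2D}\,d\pi<\infty .
\end{equation}

\emph{Step 3. A function of finite energy that records the direction.} Choose a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. On $\mathcal K$, put $u_0(se_a)=\chi(a)$ for $s>0$, and $u_0=0$ elsewhere. Then $|u_0(z)-u_0(z')|\le C(|z-z'|/|z|)^D$. Compose $u_0$ with a measurable nearest-point projection onto $\mathcal K$ and mollify at scale one. The resulting function $u$ takes values in $[0,1]$ and satisfies
\[
|\nabla u(w)|\le C\big(\varrho(w)/\jb w\big)^D,\qquad \lim_{s\to\infty}u(v+se_a)=\chi(a)\quad(|v|\le1).
\]
By \eqref{eq:finite}, $\nabla u\in L^2(\pi)$.

\emph{Step 4. A bounded harmonic function.} We use a flow of finite energy along the rays, as in the transience criterion of \cite{Lyo}. Choose a bounded function $\zeta$ on $[0,1]$ with $\int\zeta=0$ and $\int\zeta\chi=1$. Define
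\[
\mathcal J(f)=\frac1{|B(0,1)|}\int_0^1\zeta(a)\int_{B(0,1)}\int_0^\infty\nabla f(v+se_a)\cdot e_a\,ds\,dv\,da .
\]
For fixed $w$, the set $\{(a,s):|w-se_a|\le1\}$ has measure at most $C\jb w^{-D}$. By \eqref{eq:finite},
\[
|\mathcal J(f)|\le C\int_{|b|\le1}|\nabla f|\,\jb w^{-D}dw\le C\|\nabla f\|_{L^2(\pi)} .
\]
Integration in $s$ shows that $\mathcal J(u)=1$ and that $\mathcal J$ vanishes on compactly supported functions.

Let $U_R$ minimize $\int|\nabla f|^2d\pi$ among functions equal to $u$ outside $B(0,R)$. Then $0\le U_R\le1$, $\mathcal J(U_R)=1$, and the energy of $U_R$ is at most that of $u$. Along a sequence $R\to\infty$, the functions $U_R$ converge locally uniformly and their gradients converge weakly in $L^2(\pi)$. The limit $U$ takes values in $[0,1]$ and solves $\sigma\Delta U=\nabla\obj\cdot\nabla U$. It is not constant, because $\mathcal J(U)=1$.

The process $U(w_t)$ is a bounded martingale. Hence, for all $t$,
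\[
\|\rho_t^x-\rho_t^y\|_{\rm TV}\ge\Big|\int U\,d\rho_t^x-\int U\,d\rho_t^y\Big|=|U(x)-U(y)| .
\]
Finally, a recurrent diffusion has no nonconstant bounded harmonic function, so the process is transient.
\end{proof}

\end{document}
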